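# Hardness of Approximate Circuit Minimization and Strongly Proper Learning of Circuits with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a small Boolean circuit that approximates a function whose values are freely available. Circuits have arbitrary gates of fan-in two and no restriction on depth or fan-out. We prove that for some constant $\gamma>0$ it is NP-hard to distinguish an $n$-variable function that has a circuit with $s$ gates from one that no circuit with $(1+\gamma)s$ gates computes on more than a $1/2+2^{-\gamma n}$ fraction of the inputs. The reduction is deterministic, and the function is given explicitly as a sparse polynomial of constant degree.

It follows that learning circuits of size $s$ by circuits of size $(1+\gamma)s$ is NP-hard even if the learner has membership queries, the distribution is uniform, and only an inverse-polynomial advantage over guessing is required. NP-hardness of PAC learning with membership queries was proved by Feldman for DNF hypotheses and by Koch, Strassle and Tan for decision trees. For unrestricted circuits, earlier hardness results either excluded queries or rested on cryptographic assumptions.

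## 1 Introduction

Logic minimization asks for the smallest representation of a Boolean function in a prescribed form. For DNF formulas the problem is hard to approximate even when the whole truth table is given [1, 14]. Much less is known for unrestricted circuits. If the input is a truth table, we obtain the Minimum Circuit Size Problem (MCSP) [21], whose NP-hardness is open. If the input is a circuit, hardness is immediate, because an unsatisfiable circuit is equivalent to a constant. That argument relies on a few hidden inputs, and it fails as soon as the minimized circuit may err on a small fraction of the cube.

We show that circuit minimization remains NP-hard when nothing about the function is hidden and the circuit may err on almost half of the inputs. Throughout the paper a gate computes any function of two bits, and the size of a circuit is its number of gates.

**Theorem 1.1** *There is a constant $\gamma>0$ such that, given a constant-degree polynomial $F$ over GF(2) in $n$ variables and an integer $s$, it is NP-hard to distinguish the following cases:*

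- *$F$ is computed exactly by a circuit of size at most $s$;*
- *every circuit of size at most $(1+\gamma)s$ agrees with $F$ on at most a $1/2+2^{-\gamma n}$ fraction of $\{0,1\}^n$.*

Our main motivation comes from learning. Valiant [28] observed that pseudorandom functions [15] make circuits unlearnable, even with membership queries (MQs). Starting with Pitt and Valiant [27], much work has sought to base hardness of learning on $\mathsf{NP}\ne\mathsf{RP}$ instead. These reductions usually encode an instance in a set of labeled examples. They cannot answer MQs, since the value of the target away from the examples depends on the unknown witness. The obstacle is real: read-once formulas are NP-hard to learn properly from examples [27] and easy to learn with queries [2].

Feldman [14] gave the first NP-hardness results for PAC learning with MQs. They concern DNF hypotheses, and he proposed extending such results to more general hypotheses, and ultimately to circuits. He calls a learner *strongly proper* if its hypothesis has the same representation as the target and is no larger. Theorem 1.1 determines the complexity of strongly proper learning of circuits.

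**Theorem 1.2 (informal)** *Circuits of size $s$ can be learned in polynomial time by circuits of size $(1+\gamma)s$ if and only if $\mathsf{NP}=\mathsf{RP}$. This holds even for weak learning with membership queries over the uniform distribution.*

The restriction on the size of the hypothesis is essential to our proof, and $\gamma$ is small. We do not obtain hardness for hypotheses of arbitrary polynomial size, and our targets are not small DNF formulas. The full form of Feldman's question therefore remains open. Section 6 explains what a substantially larger gap would imply.

### 1.1 Relation to Other Work

Without MQs, and over distributions chosen by the reduction, finding a small circuit consistent with labeled examples is NP-hard (see Ilango, Loff and Oliveira [20]). Hirahara [18] proved NP-hardness, under randomized reductions, of learning programs with a superconstant size gap and of MCSP for partial truth tables. Earlier, Ilango [19] had proved the latter problem hard under the Exponential Time Hypothesis. Cavalar *et al.* [10] use that hypothesis to prove hardness of learning monotone circuits.

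With MQs, Feldman [14] proved NP-hardness of learning DNF by DNF of any polynomial size. For the uniform distribution he proved it with a polylogarithmic size gap and inverse-polynomial error. Koch, Strassle and Tan [23] proved NP-hardness of strongly proper learning of decision trees with MQs over arbitrary distributions. We know of no earlier unconditional NP-hardness result for PAC learning of unrestricted circuits with MQs, over any distribution.

Several earlier ideas enter our proof.

- Ilango, Loff and Oliveira [20] obtain hardness for multi-output circuits by making a family of functions compulsory and asking how cheaply one more function can be computed from them. Section 3 follows this plan.
- Fresh variables are used to force prescribed functions into a minimum circuit in a recent search-to-decision reduction for MCSP [29]. Carmosino, Dang and Jackman [8] show that added variables which cost one gate each must occur in read-once subformulas. Both arguments concern exact computation by exactly optimal circuits.
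- The fact that a path in a formula can realize only a few subfunctions goes back to Nechiporuk [25].
- Correlation bounds for circuits of small linear size were proved by Chen and Kabanets [11] and by Golovnev *et al.* [16].

What we need in addition is a correlation bound that almost matches an upper bound, at a size determined by the optimum of an NP-hard problem.

### 1.2 Outline and Organization

We reduce from vertex cover in cubic graphs. There is a variable for each edge, and a *local form* is a sum of two or three variables at a common vertex. If all local forms are available, the cost of computing the parity of all variables is essentially the size of a minimum vertex cover. In Section 3 we prove a robust version of this fact. We also define the target, which adds to the parity a long read-once *chain* for each local form.

In Section 4 we show that a small circuit correlated with the target must compute almost all local forms. Nearly all of its gates are needed merely to read the chain variables, so it splits into few read-once *cells* of constant size, each entered by at most one wire. Almost every cell must implement its part of the target exactly, since otherwise independent errors destroy the correlation. A rank argument then shows that almost every chain has a whole link inside one cell. The wire entering that cell has to carry the local form of the chain. Removing the chains leaves a circuit to which the bound of Section 3 applies.

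Section 5 derives the consequences for learning.

## 2 Preliminaries

Arithmetic on bits is over GF(2), and we identify a Boolean function with its multilinear polynomial. We write $[M]=\{1,\dots,M\}$, $\mathtt{par}(x)$ for the sum of the coordinates of $x$, and $\mathbf 1[\cdot]$ for an indicator. All expectations are over uniform bits. The *correlation* of $f$ and $g$ is $\mathrm{corr}(f,g)=|\mathbf E(-1)^{f+g}|$. A *subfunction of $f$ on $Z$* is obtained by fixing all variables outside the set $Z$.

A *circuit* is a directed acyclic graph whose nodes are variables and gates, with one node designated as the output. Each gate has two incoming wires and computes any of the sixteen functions of two bits. The number of gates of $C$ is denoted by $|C|$. The *fan-out* of a node is the number of wires leaving it. A circuit *supplies* $f$ if $f$ is constant or some node computes $f$ or $f+1$. A *read-once formula* is a tree-shaped circuit in which no variable occurs twice. Functions with read-once formulas are closed under fixing variables and under negating variables or the output.

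We use three standard facts.

**Lemma 2.1** *Let $C$ be a circuit, $O$ a set of nodes and $Z$ a set of variables. Suppose that every gate and every variable of $Z$ belongs to $O$ or has an outgoing wire. Fix $Z$ to constants, and let $d$ be the number of nodes of $O$ that become constant. Then the restricted functions of all nodes of $C$ are supplied by a circuit with at most $|C|-|Z|+d$ gates.*

**Proof:** Call a node *dead* if it is in $Z$ or is a gate both of whose wires come from dead nodes. Let $a$ be the number of dead gates, and let $a'$ be the number of gates with exactly one wire from a dead node. Exactly $2a+a'$ wires leave dead nodes. Dead nodes are constant, so all but at most $d$ of them have an outgoing wire. Hence $2a+a'\ge |Z|+a-d$.

Each of these $a+a'\ge|Z|-d$ gates computes a constant, a copy of an input, or the negation of an input. It can therefore be deleted and its effect absorbed into its successors. □

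**Lemma 2.2** *If $f:\{0,1\}^\ell\to\{0,1\}$ has a CNF of width at most $q$, then $|\mathbf E[f(x)(-1)^{\mathtt{par}(x)}]|\le 2\cdot 2^{-\ell/(80q)}$.*

**Proof:** Leave each variable free with probability $p=1/(10q)$ and fix it uniformly otherwise. Put $t=\lceil p\ell/2\rceil$. By Håstad's switching lemma ([17]; see [26, Ch. 4]), the restriction of $f$ has decision tree depth at least $t$ with probability at most $(5pq)^t=2^{-t}$. By the Chernoff bound, fewer than $t$ variables are free with probability at most $e^{-p\ell/8}$. If neither event occurs, every path of the tree misses a free variable, and the conditional expectation is zero. □

**Lemma 2.3** *The function of three bits $c,t,y$ that equals $c$ when $y=1$ and $t$ when $y=0$ has no read-once formula.*

**Proof:** Such a formula has a gate that reads two of the variables. Each of the two subfunctions obtained by fixing the third variable is constant or equals that gate up to negation. The three possible pairs of subfunctions are $(t,\,c)$, $(t\wedge\bar y,\ t\vee y)$ and $(c\wedge y,\ c\vee\bar y)$. In each pair, both functions and their sum are nonconstant. □

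Let $\tau(G)$ be the size of a minimum vertex cover of $G$. Our reduction starts from the following consequence of the PCP theorem.

**Theorem 2.4 ([4, 12])** *There is a constant $0<\eta\le1$ such that, given a simple 3-regular graph $G=(V,E)$ and an integer $k\le |V|$, it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)\ge k+\eta|V|$.*

By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

### 2.1 Learning Model

We use the PAC model [28]. The learner receives $n$, $s$, $\epsilon$ and random examples $\langle x,f(x)\rangle$. Here $f:\{0,1\}^n\to\{0,1\}$ has a circuit of size at most $s$, and $x$ is drawn from an unknown distribution. In time polynomial in $n$, $s$ and $1/\epsilon$, and with probability at least $3/4$, the learner must output a circuit whose error under that distribution is at most $\epsilon$. A learner with MQs may also obtain $f(x)$ for any $x$ it chooses.

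A *weak* learner only has to achieve error $1/2-1/P(n,s)$ for some fixed polynomial $P$. We call a learner *$\alpha$-proper* if its hypothesis has at most $\alpha s$ gates. Strongly proper learning is the case $\alpha=1$.

## 3 From Vertex Cover to Circuit Minimization

We fix the following constants, which depend only on $\eta$. Let $\beta=\eta/32$ and $\kappa=\beta^2/600$. Choose $0<\delta\le\beta/5$ with $H(\delta)\le\kappa/2$, where $H$ is the binary entropy. Finally, put
$$L=\lceil 100/\delta\rceil,\qquad b=\lceil\log_2(2L/\delta)\rceil,\qquad B=L(b+1).$$

### 3.1 The Target Function

Let $(G,k)$ be as in Theorem 2.4. Introduce an *edge variable* $x_e$ for every $e\in E$. A *local form at $v$* is the sum of two or three of the variables of the edges incident to $v$. There are $M=4|V|$ local forms $g_1,\dots,g_M$. They are distinct because $G$ is simple, and each edge variable occurs in six of them. Note that
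$$|E|=3M/8,\qquad k\le M/4,\qquad \eta|V|=8\beta M.$$

A *link* consists of $b+1$ variables $t,y_1,\dots,y_b$. Write $\hat y=y_1\cdots y_b$. The link transforms a bit $c$ into
$$\lambda(c;t,y)=(c+t)(1+\hat y).$$
It is *blocked* if $\hat y=1$. A link that is not blocked simply adds $t$ to $c$.

For every $j\in[M]$ we introduce a *chain* of $L$ links $(t_{j,i},y_{j,i})$, $i\in[L]$, on $B$ new *chain variables*. Let $T_j$ be the result of passing $g_j(x)$ through these links in order. Explicitly,
$$T_j=g_j(x)\prod_{l=1}^{L}(1+\hat y_{j,l})+\sum_{i=1}^{L}t_{j,i}\prod_{l=i}^{L}(1+\hat y_{j,l}).\tag{1}$$
The reduction outputs
$$F=\mathtt{par}(x)+\sum_{j=1}^M T_j\qquad\text{and}\qquad s=MB+2M+k.$$
The polynomial $F$ has $n=|E|+MB$ variables, degree $Lb+1$ and $O(n)$ monomials. It can be written down in polynomial time, and $n\le s\le(B+3)M$.

**Lemma 3.1** *If $\tau(G)\le k$, then $F$ has a circuit of size at most $s$.*

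**Proof:** All local forms can be computed with $M$ gates. Assign every edge to one of its endpoints in the cover. This expresses $\mathtt{par}(x)$ as a sum of at most $k$ local forms and variables, which takes fewer than $k$ further gates. Each link takes $b+1$ gates, and the final sum takes $M$ gates. □

### 3.2 Circuits That Compute the Local Forms

The next lemma gives a converse for circuits over the edge variables. The circuit is not assumed to compute the local forms everywhere. We bound its correlation with parity on the set of inputs where it does compute them.

**Lemma 3.2** *Suppose that $\tau(G)\ge k+8\beta M$ and $M$ is sufficiently large. Let $J\subseteq[M]$ have size at least $(1-\beta)M$, and let $J'\subseteq[M]\setminus J$. Let $\Phi$ and $h_j$, $j\in J$, be functions of $x$ supplied by a circuit with at most $M+k+\beta M+d$ gates, where $d$ is the number of $j\in J$ for which $h_j$ is constant. For arbitrary bits $a_j$, let $\mathcal E$ be the event that $h_j(x)=g_j(x)+a_j$ for all $j\in J$. Then*
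$$\Big|\mathbf E\Big[\mathbf 1[\mathcal E]\,(-1)^{\Phi(x)+\mathtt{par}(x)+\sum_{j\in J'}g_j(x)}\Big]\Big|\le 2^{-\kappa M}.$$

**Proof:** Call $j\in J$ *degenerate* if, up to negation, $h_j$ equals $0$, a variable, or $h_{j'}$ for some $j'<j$ in $J$.

*Case 1: more than $\beta M$ indices are degenerate.* Consider the distinct linear forms $0$, $x_e$ ($e\in E$) and $g_j$ ($j\in J$). Attach to them the functions $0$, $x_e$ and $h_j$, respectively. Group together the forms whose attached functions agree up to negation. On $\mathcal E$, the sum of two forms in the same group has a prescribed value.

A group with $q$ degenerate indices has $q+1$ members, so it contains at least $q/2$ disjoint pairs. Thus $\mathcal E$ implies at least $\beta M/2$ linear equations with nonzero left-hand sides. Each variable occurs in at most seven of the forms, and hence in at most seven equations. Repeatedly select an equation and a variable in it, and discard all equations containing that variable. The selected equations are linearly independent, and there are at least $\beta M/14$ of them. Therefore $\Pr[\mathcal E]\le2^{-\beta M/14}\le 2^{-\kappa M}$.

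*Case 2: at most $\beta M$ indices are degenerate.* Now $d\le\beta M$. For each nondegenerate $j$, choose a gate that computes $h_j$ up to negation and call it *pinned*. These gates are distinct, and there are at least $(1-2\beta)M$ of them. The other gates are *free*, and there are at most $k+4\beta M$ of them.

Define the *ideal value* of each node as follows. For a variable it is the variable itself. For the pinned gate of $j$ it is the value that the gate takes when $h_j=g_j+a_j$, which is $g_j$ plus a constant. For a free gate it is the gate's operation applied to the ideal values of its inputs.

The *check* of a pinned gate says that its operation, applied to the ideal values of its inputs, gives its own ideal value. By induction in topological order, all checks hold at $x$ if and only if $h_j(x)=g_j(x)+a_j$ for every nondegenerate $j$. In that case every node takes its ideal value, and the condition for each degenerate $j$ becomes an equation in at most six variables. So $\mathcal E$ is the conjunction of the checks and these equations. In the expectation we may therefore evaluate $\Phi$ using ideal values.

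Partition the free gates into connected components, using the wires between free gates and ignoring their direction. A component with $c$ gates has at least $c-1$ internal wires, so at most $c+1$ wires enter it. Each entering wire comes from a variable or a pinned gate. Its ideal value therefore involves only edges incident to a single vertex. Call the component *large* if $c\ge1/\beta$, in which case $c+1\le(1+\beta)c$.

Form a set $U\subseteq V$ by taking such a vertex for each wire that enters a large component or the component of the gate supplying $\Phi$. If $\Phi$ is supplied by a variable or a pinned gate, take one vertex for that node instead. Also take the vertex of $g_j$ for every $j\in J'$. Then
$$|U|\le(1+\beta)(k+4\beta M)+1+\beta M\le k+7\beta M.$$
Let $I$ be the set of edges not covered by $U$. Since $\tau(G)\le|U|+|I|$, we have $|I|\ge\beta M$.

Fix the variables outside $I$ arbitrarily. This fixes the ideal value of $\Phi$, the forms indexed by $J'$, and the ideal values in all large components. Each check now depends on at most $3+2\cdot3(1/\beta+1)\le7/\beta$ variables. Hence $\mathbf 1[\mathcal E]$ has a CNF of width at most $7/\beta$, while the sign in the expectation is $\pm(-1)^{\sum_{e\in I}x_e}$. By Lemma 2.2, the conditional expectation has absolute value at most $2\cdot2^{-\beta^2M/560}\le2^{-\kappa M}$. □

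## 4 Hardness of Approximation

In this section $C$ is a circuit over the variables of $F$ with $|C|\le s+\delta M$, and $M$ is sufficiently large. We may assume that the output is a gate and that every gate has a path to it. Constants in $\Omega(\cdot)$ depend only on $\eta$.

### 4.1 Cutting a Circuit into Cells

Call a chain variable *unread*, *private* or *shared* if its fan-out is $0$, $1$ or at least $2$, respectively. Let $\mathcal T$ be the rooted forest on the gates and the private variables in which every node of fan-out $1$ is a child of the gate it feeds. All other wires are *foreign*. They leave edge variables or nodes of fan-out at least $2$.

We mark gates in three rounds.

1. Mark every gate that receives a foreign wire.
2. In a copy of $\mathcal T$, repeatedly find a lowest node whose remaining subtree has more than $B$ nodes, mark it, and discard that subtree. This marks at most $|\mathcal T|/B$ gates, whose deletion leaves components with at most $B$ nodes.
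3. Close the marked set under lowest common ancestors within each tree. This at most doubles its size.

A *cell* is a component of the forest obtained by deleting the marked gates. Its root is called its *top*. We also regard each unread variable as a cell. Let $Z_D$ be the set of variables of a cell $D$. The sets $Z_D$ have size at most $B$, and they partition the chain variables that are not shared.

**Lemma 4.1** *Wires leave a cell only from its top. At most one wire enters a cell, and it comes from a marked gate. If a wire enters $D$, then $D$ has exactly $|Z_D|$ gates. Moreover, if at most $\delta M$ chain variables are unread, then there are at most $3M$ shared variables and at most $45M$ cells.*

**Proof:** A node of $D$ other than the top has fan-out $1$ and feeds a gate of $D$. By round 1, every wire entering $D$ is an edge of $\mathcal T$, so it comes from a marked gate. If there were two such wires, the lowest common ancestor of their sources would lie in $D$, contrary to round 3. A cell with an entering wire is a binary tree with $|Z_D|+1$ inputs, and so has $|Z_D|$ gates.

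For the last statement, let $n'\ge MB-\delta M$ be the number of variables that $C$ reads. Sum the quantity (fan-out minus one) over these variables and all gates other than the output. The terms are nonnegative, and the sum is
$$2|C|-(n'+|C|-1)\le 2M+k+2\delta M+1\le3M.$$
Thus at most $3M$ nodes have fan-out at least $2$, and at most $6M$ wires leave them. Consequently $\mathcal T$ has at most $4M$ trees, and there are at most $6M+|E|\le7M$ foreign wires.

Since $|\mathcal T|\le|C|+MB\le3MB$, at most $2(7M+3M)=20M$ gates are marked. The top of a cell is a root of $\mathcal T$, a child of a marked gate, or an unread variable. Hence there are at most $4M+40M+M$ cells. □

The top of $D$ therefore computes a read-once formula $R_D(h,Z_D)$, where $h$ is the value on the entering wire. If there is no entering wire, $R_D$ ignores $h$. For an unread variable we put $R_D=0$.

We will use the following identity twice. Take cells $D_1,\dots,D_q$, listed in a topological order of their tops. Fix all variables outside these cells, and possibly some inside. Let $Z_i$ be the remaining variables of $D_i$, and let $R_i$ be the corresponding restriction of $R_{D_i}$.

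For $o\in\{0,1\}^q$, replace the top of each $D_i$ by the constant $o_i$. Let $h_i(o)$ be the resulting value on the wire entering $D_i$, and let $\Phi(o)$ be the resulting output. Note that $h_i(o)$ depends only on $o_1,\dots,o_{i-1}$. So for each assignment to the $Z_i$, exactly one $o$ satisfies all the equations $R_i(h_i(o),Z_i)=o_i$, and $C$ outputs $\Phi(o)$ for this $o$. As the $Z_i$ are disjoint, for any functions $f_i(Z_i)$ we get
$$\mathbf E(-1)^{C+\sum_i f_i}=\sum_{o\in\{0,1\}^q}(-1)^{\Phi(o)}\prod_{i=1}^q\mathbf E_{Z_i}\Big[\mathbf 1[R_i(h_i(o),Z_i)=o_i]\,(-1)^{f_i(Z_i)}\Big].\tag{2}$$

### 4.2 Defective Cells

Call a cell $D$ *sound* if every nonconstant subfunction of $F$ on $Z_D$ equals $R_D(0,\cdot)$ or $R_D(1,\cdot)$ up to negation. Otherwise call it *defective*. By (1), $F$ depends on every chain variable, so unread variables are defective cells.

Soundness is a condition on all assignments to the other variables. Nevertheless, even a very small correlation forces it on almost all cells.

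**Lemma 4.2** *If at least $M/B$ cells are defective, then $\mathrm{corr}(C,F)\le2^{-\Omega(M)}$.*

**Proof:** The *scope* of $D$ is the set of variables that occur in the functions $T_j$ whose chains meet $Z_D$. It has at most $B(B+3)$ elements. A cell meets at most $B$ chains, each $T_j$ shares variables with at most $18$ of the functions $T_{j'}$ (itself included), and each chain meets at most $B$ cells. We can therefore greedily choose $q\ge M/(18B^3)$ defective cells $D_1,\dots,D_q$ with disjoint scopes.

Fix all variables outside these cells at random. Up to a constant, $F$ becomes $\sum_i f_i(Z_{D_i})$, where $f_i$ is determined by the fixed variables in the scope of $D_i$. Call $i$ *bad* if $f_i$ is nonconstant and differs from both $R_{D_i}(0,\cdot)$ and $R_{D_i}(1,\cdot)$, even up to negation. These events are independent. Each has probability at least $2^{-B(B+3)}$, because $D_i$ is defective.

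For $h\in\{0,1\}$ consider
$$\sum_{o_i\in\{0,1\}}\Big|\mathbf E\big[\mathbf 1[R_{D_i}(h,Z_{D_i})=o_i]\,(-1)^{f_i}\big]\Big|.$$
This sum is always at most $1$. If $i$ is bad, then $f_i$ takes both values on some level set of $R_{D_i}(h,\cdot)$, so the sum is at most $1-2^{-B}$.

Take absolute values in (2) and sum over $o_q,o_{q-1},\dots,o_1$ in that order. The conditional correlation is at most $(1-2^{-B})^{r}$, where $r$ is the number of bad indices. Averaging over the fixed variables gives
$$\mathrm{corr}(C,F)\le\big(1-2^{-B(B+4)}\big)^q.\qquad\square$$

### 4.3 Sound Cells

We say that a cell *splits* a link if it contains some, but not all, of the variables of the link.

**Lemma 4.3** *A sound cell splits at most two links. It cannot contain whole links from two different chains.*

**Proof:** Let $D$ be sound. Write $F=\sum_\nu \nu\cdot F_\nu(Z_D)$, where $\nu$ ranges over the monomials in the variables outside $Z_D$. By Möbius inversion, each $F_\nu$ is a sum of subfunctions of $F$ on $Z_D$. Hence it lies in the span of $1$, $R_D(0,\cdot)$ and $R_D(1,\cdot)$.

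Consider the matrix whose rows are the nonconstant monomials $\mu$ in $Z_D$, whose columns are the monomials $\nu$, and whose entries are the coefficients of $\mu\nu$ in $F$. By the above, its rank is at most $2$.

For each split link $a$, factor its monomial $t\hat y$ as $\mu_a\nu_a$, with $\mu_a$ inside $Z_D$ and $\nu_a$ outside. We claim that the square submatrix on the rows $\mu_a$ and the columns $\nu_a$ is nonsingular.

By (1), the monomials of $F$ without edge variables are exactly the products $t_{j,i}\prod_{l\in S}\hat y_{j,l}$ with $S\subseteq\{i,\dots,L\}$. So the diagonal entries equal $1$. For $a\neq a'$, the monomial $\mu_a\nu_{a'}$ can occur in $F$ only if $a$ and $a'$ lie in the same chain and one of the following holds:

- the part of each of the two links inside $Z_D$ is its variable $t$, and $a$ precedes $a'$;
- the part of each of the two links inside $Z_D$ is its whole block $y$, and $a'$ precedes $a$.

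Group the split links into these two types and the rest. The submatrix is then block diagonal, with triangular blocks and unit diagonal. This proves the claim, and with it the first statement.

Now suppose that $D$ contains link $i$ of chain $j$ and link $i'$ of chain $j'\ne j$. Set all chain variables outside $Z_D$ to $0$ and fix $x$. The resulting subfunction contains the monomial $t_{j,i}\hat y_{j,i}$, so it is nonconstant. By (1), its coefficients at $\hat y_{j,i}$ and $\hat y_{j',i'}$ are $g_j(x)$ and $g_{j'}(x)$. These are distinct nonzero linear forms, so they take all four pairs of values. We obtain four nonconstant subfunctions that are distinct up to negation, which contradicts soundness. □

Call a chain *served* if one of its links is contained in a sound cell.

**Corollary 4.4** *If fewer than $M/B$ cells are defective, then at most $\delta M$ chain variables are unread and at least $(1-\delta)M$ chains are served.*

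**Proof:** Unread variables are defective cells and $M/B\le\delta M$, so the bounds of Lemma 4.1 apply. A link that is not contained in a sound cell has a shared variable, meets a defective cell, or is split by a sound cell. There are at most $3M+M+2\cdot45M\le\delta LM$ such links. An unserved chain contains $L$ of them. □

### 4.4 Removing the Chains

**Lemma 4.5** *If $\tau(G)\ge k+8\beta M$, then $\mathrm{corr}(C,F)\le2^{-\Omega(M)}$.*

**Proof:** By Lemma 4.2 we may assume that fewer than $M/B$ cells are defective. For each served chain $j$, choose a link $(t_j,y_j)$ contained in a sound cell $D_j$. These cells are distinct by Lemma 4.3.

Fix all chain variables outside the chosen links at random. Let $J$ be the set of served chains in which no fixed link is blocked. Each served chain is excluded from $J$ independently, with probability at most $L2^{-b}\le\delta/2$. By Corollary 4.4 and the Chernoff bound,
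$$|J|\ge(1-2\delta)M\tag{3}$$
except with probability at most $e^{-\delta M/6}$.

Next fix the chosen links of the chains outside $J$ at random, and let $\rho$ be the whole restriction. It suffices to bound the conditional correlation by $2^{-\Omega(M)}$ for each $\rho$ that satisfies (3). Under such a $\rho$, for some bits $a_j$ and some $J'\subseteq[M]\setminus J$,
$$F=\ell(x)+\sum_{j\in J}\lambda\big(g_j(x)+a_j;\,t_j,y_j\big)+\text{const},\qquad \ell(x)=\mathtt{par}(x)+\sum_{j\in J'}g_j(x).\tag{4}$$
For $j\in J$, the only free variables of $D_j$ are $t_j$ and $y_j$. Let $R_j$ be the restriction of $R_{D_j}$ by $\rho$.

**Claim 4.6** *For every $j\in J$, a wire enters $D_j$, and there are bits $\alpha_j,\varepsilon_j$ such that $R_j(h,t_j,y_j)=\lambda(h+\alpha_j;t_j,y_j)+\varepsilon_j$.*

**Proof:** By (4), for each $c\in\{0,1\}$ some subfunction of $F$ on $Z_{D_j}$ restricts under $\rho$ to $\lambda(c;\cdot)$ plus a constant. That subfunction is nonconstant. By soundness, there are bits $h^c$ and $\varepsilon^c$ with $R_j(h^c,\cdot)=\lambda(c;\cdot)+\varepsilon^c$.

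Since $\lambda(0;\cdot)+\lambda(1;\cdot)=1+\hat y_j$ is nonconstant, $R_j$ depends on $h$ and $h^0\ne h^1$. Put $\alpha_j=h^0$ and $\varepsilon_j=\varepsilon^0$.

If $\varepsilon^0\neq\varepsilon^1$, then $\lambda(c;t_j,y_j)+c$ has a read-once formula. This function equals $c$ when $\hat y_j=1$ and $t_j$ otherwise. Fixing all but one coordinate of $y_j$ to $1$ contradicts Lemma 2.3. □ (Claim 4.6)

For $o\in\{0,1\}^J$, define $h_j(x,o)$ and $\Phi(x,o)$ as in (2), now showing their dependence on $x$.

**Claim 4.7** *For every $o$, the functions $\Phi(\cdot,o)$ and $h_j(\cdot,o)$, $j\in J$, are supplied by a circuit with at most $M+k+\beta M+d$ gates, where $d$ is the number of $j\in J$ for which $h_j(\cdot,o)$ is constant.*

**Proof:** Delete the cells $D_j$, $j\in J$, and replace their tops by new variables. By Lemma 4.1 this removes $z=\sum_{j\in J}|Z_{D_j}|$ gates.

Let $O$ consist of the output and the marked gates that fed these cells. Let $Z$ consist of the new variables and the remaining chain variables that $C$ reads. Then $|Z|\ge|J|+MB-\delta M-z$. Every gate and every variable of $Z$ lies in $O$ or has an outgoing wire.

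Fix $Z$ according to $o$ and $\rho$. At most $d+1$ nodes of $O$ become constant. By Lemma 2.1 and (3), the number of gates needed is at most
$$(s+\delta M-z)-(|J|+MB-\delta M-z)+d+1\le M+k+4\delta M+1+d.$$
The claim follows because $4\delta M+1\le\beta M$. □ (Claim 4.7)

Define
$$w_j(x,o)=h_j(x,o)+\alpha_j+g_j(x)+a_j.$$
This bit is $1$ exactly when the link computed by $D_j$ receives the wrong input. For bits $w$ and $u$, put
$$\omega(w,u)=\mathbf E_{t,y}\Big[\mathbf 1[\lambda(c;t,y)=u]\,(-1)^{\lambda(c+w;t,y)}\Big].$$
The substitution $t\mapsto t+c$ shows that $\omega$ does not depend on $c$. With $p=2^{-b}$, direct calculation gives
$$\omega(0,0)=\tfrac{1+p}2,\qquad\omega(0,1)=-\tfrac{1-p}2,\qquad\omega(1,0)=-\tfrac{1-3p}2,\qquad\omega(1,1)=\tfrac{1-p}2.$$
In particular,
$$|\omega(w,0)|+|\omega(w,1)|=(1-2p)^w.\tag{5}$$

By (2), (4) and Claim 4.6, the conditional correlation is the absolute value of
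$$\mathbf E_x\sum_{o\in\{0,1\}^J}(-1)^{\Phi(x,o)+\ell(x)}\prod_{j\in J}\omega\big(w_j(x,o),\,o_j+\varepsilon_j\big).\tag{6}$$
We split this expression according to the Hamming weight of $w(x,o)=(w_j(x,o))_{j\in J}$.

*Weight greater than $\delta M$.* Fix $x$. The bit $w_j(x,o)$ depends only on the coordinates of $o$ that precede $j$ in topological order. Summing over the coordinates in reverse order and using (5), we get
$$\sum_o\prod_{j\in J}\frac{|\omega(w_j(x,o),o_j+\varepsilon_j)|}{(1-2p)^{w_j(x,o)}}=1.$$
So these terms contribute at most $(1-2p)^{\delta M}$ to (6) in absolute value.

*Weight at most $\delta M$.* Group the terms by $o$ and by the value $w$ of $w(x,o)$. Their contribution is at most
$$\sum_{|w|\le\delta M}\ \sum_o\ \prod_{j\in J}|\omega(w_j,o_j+\varepsilon_j)|\cdot\Big|\mathbf E_x\Big[\mathbf 1[w(x,o)=w]\,(-1)^{\Phi(x,o)+\ell(x)}\Big]\Big|.$$
For fixed $w$ and $o$, the event $w(x,o)=w$ says that each $h_j(x,o)$ equals $g_j(x)$ plus a prescribed bit. By (3) and Claim 4.7, Lemma 3.2 applies and bounds the last factor by $2^{-\kappa M}$. For fixed $w$, the sum of the products over $o$ is at most $1$ by (5). There are at most $2^{H(\delta)M}\le2^{\kappa M/2}$ choices of $w$. So this part is at most $2^{-\kappa M/2}$.

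Altogether,
$$\mathrm{corr}(C,F)\le e^{-\delta M/6}+(1-2p)^{\delta M}+2^{-\kappa M/2}.$$
□ (Lemma 4.5)

**Theorem 4.8 (subsumes Th. 1.1)** *There is a constant $\gamma>0$ such that, for all sufficiently large cubic graphs $G$, the pair $(F,s)$ of Section 3.1 has the following properties.*

- *If $\tau(G)\le k$, then $F$ has a circuit of size at most $s$.*
- *If $\tau(G)\ge k+\eta|V|$, then $\mathrm{corr}(C,F)\le2^{-\gamma n}$ for every circuit $C$ of size at most $(1+\gamma)s$.*

*Distinguishing the two cases is NP-hard under deterministic many-one reductions.*

**Proof:** Since $n\le s\le(B+3)M$, we can choose $\gamma$ so that $\gamma s\le\delta M$ and the bound of Lemma 4.5 is at most $2^{-\gamma n}$. The theorem now follows from Lemmas 3.1 and 4.5 and Theorem 2.4. □

## 5 Hardness of Learning Circuits with Membership Queries

The function $F$ is defined on the whole cube without reference to a vertex cover. The reduction can therefore answer any membership query.

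**Theorem 5.1 (subsumes Th. 1.2)** *Let $\gamma$ be the constant of Theorem 4.8. The following statements are equivalent.*

1. $\mathsf{NP}=\mathsf{RP}$.
2. *Circuits are strongly properly PAC learnable in polynomial time, over every distribution and from random examples alone.*
3. *Circuits are $(1+\gamma)$-properly weakly learnable in polynomial time, over the uniform distribution and with membership queries.*

**Proof:** There are $2^{O(s\log(s+n))}$ circuits of size at most $s$. By Occam's razor [6], with high probability every such circuit that is consistent with a sample of polynomial size has error at most $\epsilon$. Finding a consistent circuit is an NP search problem. Thus 1 implies 2, and clearly 2 implies 3.

Let $\mathcal A$ be a learner as in 3, with advantage $1/P(n,s)$. Given $(G,k)$, construct $(F,s)$ and run $\mathcal A$ for its promised running time. Simulate examples and queries by evaluating $F$. Reject unless $\mathcal A$ returns a circuit $C$ with at most $(1+\gamma)s$ gates. Otherwise, estimate $\Pr[C=F]$ by sampling, to within $1/(4P)$ and with confidence $0.99$. Accept if the estimate is at least $1/2+1/(2P)$.

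If $\tau(G)\le k$, then $F$ is a legitimate target, and we accept with probability at least $0.74$. If $\tau(G)\ge k+\eta|V|$, then Theorem 4.8 gives $\Pr[C=F]\le1/2+2^{-\gamma n}$, and for large $n$ we accept with probability at most $0.01$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ [22]. □

**Remark 5.2** *The same proof applies if the learner is handed the polynomial $F$. Also, $n$ and $s$ are linear in $|V|$. A $(1+\gamma)$-proper learner with running time $2^{o(n+s)}$ and advantage $2^{-o(n+s)}$ would therefore solve the problem of Theorem 2.4 in randomized time $2^{o(|V|)}$.*

Theorem 4.8 also rules out algorithms that only decide whether a small circuit exists. Diakonikolas *et al.* [13] showed that having a circuit of size $s$ is testable with $\mathrm{poly}(s/\epsilon)$ queries, by a tester that is not time-efficient. Running a tester on $F$ gives the following.

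**Corollary 5.3** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm with MQs and running time $\mathrm{poly}(n,s)$ distinguishes functions that have circuits of size $s$ from functions that differ from every circuit of size $(1+\gamma)s$ on at least a $0.49$ fraction of the inputs.*

## 6 Conclusions and Open Problems

We have shown that strongly proper learning of circuits is possible exactly when $\mathsf{NP}=\mathsf{RP}$. The answer does not change if we allow membership queries, restrict to the uniform distribution, ask only for weak learning, and permit a slightly larger hypothesis, all at once.

The main question is how far the factor $1+\gamma$ can be raised. Our own targets can be interpolated in polynomial time and then written as circuits of size $O(s)$, so a superconstant factor needs different targets. There are also general obstacles.

- A learner with MQs can search for relevant variables [5], so a gap in their number is of little use. For a deterministic reduction with $s\ge n$, like ours, a factor above $3.1$ would improve the best known explicit circuit lower bound [24].
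- If MCSP is in $\mathsf{BPP}$, then circuits are learnable with MQs over the uniform distribution by hypotheses of polynomial size [9]. Hardness for every polynomial factor would thus show that MCSP is not in $\mathsf{BPP}$ unless $\mathsf{NP}=\mathsf{RP}$. Applebaum, Barak and Xiao [3] give further barriers to reductions of that strength.

Our gate counts use the fact that XOR is a single gate. It would be interesting to prove the same theorem for circuits over AND, OR and NOT. One can ask the same about formulas, whose exact minimization from a given formula was classified by Buchfuhrer and Umans [7].
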